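\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\len}{\textrm{len}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tfix}{\theta_{\mathrm{fix}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Distributed Hypothesis Testing with Variable-Length Coding at Independent Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors with mutually independent, finite, memoryless observations report to a detector that tests against independence. They neither cooperate nor share randomness, and their \emph{expected} rates are at most $R_1,\ldots,R_K$. We find the optimal type-II error exponent in single-letter form for every $K$ and every allowed type-I error probability $\epsilon\in(0,1)$. For $\epsilon\le1/4$ it equals the fixed-length exponent at rates $R_k/(1-\epsilon_k)$, maximized over all factorizations $\prod_k(1-\epsilon_k)=1-\epsilon$. This product law can fail for every $\epsilon>1/e$. Moreover, $1/e$ is the exact level up to which the gain from variable-length coding is at most $\max_kR_k$ for all $K$. The converse rests on a new Markov inequality for independent random variables and convex sets, which is exact in every dimension for probabilities of at least $3/4$.
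\end{abstract}

\section{Introduction}

Consider the network in Fig.~\ref{fig1}. Each of $K$ sensors observes a sequence $X_k^n$ and sends a bit string $\M_k$ to a detector, which observes $Y^n$. The sensors' observations are independent of each other. Under hypothesis $H_0$, the sequence $Y^n$ depends on them through an arbitrary memoryless channel, and under $H_1$ it is independent of them. Wrongly rejecting $H_0$ (a type-I error) is allowed with probability $\epsilon$. The probability of wrongly accepting $H_0$ (a type-II error) should decay exponentially in $n$, as fast as possible.

Ahlswede and Csisz\'ar \cite{AC} solved the case $K=1$ under a \emph{maximum} rate constraint, and versions with several sensors were studied in \cite{Han,ZhaoLai,SWuep}. Salehkalaibar and Wigger \cite{SW} showed for $K=1$ that an \emph{expected} rate $R$ is worth as much as a maximum rate $R/(1-\epsilon)$. Their sensor stays silent with probability $\epsilon$ and spends the saved bits at other times. Hamad, Wigger, and Sarkiss obtained such boosts on all links of cooperative \cite{HWScoop} and multi-hop \cite{HWShop} networks. In those networks, one terminal decides when to stay silent and informs the others. We ask what variable-length coding achieves when no terminal can do so.

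A natural strategy lets Sensor $k$ stay silent with probability $\epsilon_k$, and lets the detector reject $H_0$ as soon as one sensor is silent. It requires $\prod_k(1-\epsilon_k)\ge1-\epsilon$ and boosts the $k$-th rate to $R_k/(1-\epsilon_k)$. This \emph{on--off strategy} looks wasteful, because a single silent sensor makes the detector discard all other messages. The sensors could instead vary their rates so that a long message from one makes up for a short message from another.

We obtain three results. Theorem~\ref{thm1} gives the optimal exponent for every $\epsilon\in(0,1)$ and shows that each sensor needs only two codes. Theorem~\ref{thm2}, our main result, shows that the on--off strategy is exactly optimal when $\epsilon\le1/4$, whatever the number of sensors, their rates, and the channel to $Y^n$. Theorem~\ref{thm3} identifies a sharp threshold at $\epsilon=1/e$. Up to this level, the whole network gains at most $\max_kR_k$ in exponent. Above it, there are large networks in which all rates are boosted by a factor close to $1/\ln(1/\epsilon)$, and the on--off strategy is suboptimal. We do not know whether it is always optimal for $1/4<\epsilon\le1/e$.

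The converse has two parts. A change of measure and a sampling argument first show that any scheme induces independent random rates, which lie in a certain convex set with probability at least $1-\epsilon$. We then prove a Markov inequality for convex sets (Theorem~\ref{thm4}). For half-spaces, such inequalities are the subject of the conjectures of Samuels \cite{Samuels} and Feige \cite{Feige}; see \cite{Fu,NieWei,Ling} for their recent proofs and \cite{Strack} for related bounds. The bound for convex sets cannot be obtained by applying those results to an enclosing half-space. Our proof uses the theorem of Vlassis and Thomas \cite{VT} on Gaffke's statistic \cite{Gaffke}, which also underlies \cite{Fu,NieWei}.

\subsection{Notation}

Typicality is understood as in \cite{ElGamal}. Bold symbols denote $K$-tuples, for example $\bs R=(R_1,\ldots,R_K)$, and inequalities between tuples hold entrywise. The length of a bit string $\m$ is $\len(\m)$, and $\log$ has base $2$. The symbols $E,E',E_0,E_1,\ldots$ denote exponential random variables of mean one, independent of each other and of everything else. A random variable is \emph{log-concave} if it is constant or has a log-concave density. Sums of independent log-concave variables are log-concave, and so are their tail functions.

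\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,>=stealth]
\node[draw] (a) at (2,1.3) {Tx $1$};
\node[draw] (b) at (2,0) {Tx $K$};
\node at (2,0.75) {$\vdots$};
\node[draw,minimum size=8mm] (r) at (5.6,0.65) {Rx};
\draw[->] (0.6,1.3) node[left]{$X_1^n$} -- (a);
\draw[->] (0.6,0) node[left]{$X_K^n$} -- (b);
\draw[->] (a) -- node[above]{$\M_1$} (r);
\draw[->] (b) -- node[below]{$\M_K$} (r);
\draw[->] (5.6,1.7) node[above]{$Y^n$} -- (r);
\draw[->] (r) -- (6.6,0.65) node[right]{$\hat{\mathcal H}$};
\end{tikzpicture}
\caption{Testing against independence with $K$ separate sensors.}
\label{fig1}
\end{figure}

\section{System Model}

Transmitter $k\in\{1,\ldots,K\}$ observes $X_k^n$ and the receiver observes $Y^n$. All alphabets are finite, and the hypotheses are
\begin{align}
H_0&\colon\ (\bs X^n,Y^n)\sim\text{i.i.d. }P_{X_1}\cdots P_{X_K}P_{Y|\bs X},\\
H_1&\colon\ (\bs X^n,Y^n)\sim\text{i.i.d. }P_{X_1}\cdots P_{X_K}P_{Y},
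\end{align}
where $P_Y$ is the marginal under $H_0$. After deleting unused symbols, the pmfs $P_{X_k}$ and $P_Y$ are positive.

Transmitter $k$ sends $\M_k=\phi_k^{(n)}(X_k^n)\in\{0,1\}^*$. The encoders may be stochastic, with mutually independent randomness. For given rates $R_k>0$ they must satisfy
\begin{equation}\label{eq:rate}
\E[\len(\M_k)]\le nR_k,\qquad k=1,\ldots,K.
\end{equation}
The receiver guesses $\hat{\mathcal H}=g^{(n)}(\M_1,\ldots,\M_K,Y^n)$. Its error probabilities are
\begin{equation}
\alpha_n\triangleq\Pr[\hat{\mathcal H}=H_1|H_0],\quad
\beta_n\triangleq\Pr[\hat{\mathcal H}=H_0|H_1].
\end{equation}

\begin{definition}
Let $\epsilon\in(0,1)$. An exponent $\theta\ge0$ is $(\epsilon,\bs R)$-achievable if some sequence of schemes obeying \eqref{eq:rate} has
\begin{equation}\label{eq:ach}
\limsup_{n\to\infty}\alpha_n\le\epsilon,\qquad
\liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge\theta.
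\end{equation}
The supremum of these exponents is denoted $\theta^*_\epsilon(\bs R)$.
\end{definition}

\section{Optimal Error Exponent}

Consider finite-valued auxiliary variables with joint pmf
\begin{equation}\label{eq:law}
P_T\cdot\prod_{k=1}^K\big(P_{S_k}P_{X_k}P_{U_k|X_kS_kT}\big)\cdot P_{Y|\bs X}.
\end{equation}
Here $T$ is a time-sharing variable, and $S_k$ is the \emph{mode} that Transmitter $k$ uses for the entire block. Define
\begin{equation}
J(\bs s)\triangleq I(\bs U;Y|T,\bs S=\bs s).
\end{equation}

\begin{theorem}\label{thm1}
For every $\epsilon\in(0,1)$, the exponent $\theta_\epsilon^*(\bs R)$ is the largest $\theta$ for which some pmf \eqref{eq:law} satisfies
\begin{align}
I(U_k;X_k|S_k,T)&\le R_k,\qquad k=1,\ldots,K,\label{eq:c1}\\
\Pr[J(\bs S)\ge\theta]&\ge1-\epsilon.\label{eq:c2}
\end{align}
It suffices to take $|\mathcal S_k|\le2$, $|\mathcal U_k|\le|\mathcal X_k|+2^{K-1}$, and $|\mathcal T|\le2^K+2K+1$.
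\end{theorem}

\begin{IEEEproof}
The converse and the alphabet bounds are proved in Section~\ref{sec:conv1}.

\textbf{Achievability}: Fix a pmf satisfying \eqref{eq:c1} and \eqref{eq:c2}. We may assume that \eqref{eq:c1} is strict, at an arbitrarily small loss in $\theta$, by giving $T$ an additional rare value at which all $U_k$ are constant. Fix a small $\mu>0$ and a sequence $t^n$ whose type tends to $P_T$. For each $k$ and each mode $s_k$, independently generate a codebook of rate $I(U_k;X_k|T,S_k=s_k)+\mu$, drawing the $i$-th entry of every codeword from $P_{U_k|S_kT}(\cdot|s_k,t_i)$.

\underline{\textit{Transmitter $k$}}: It privately draws a mode $s_k$ from $P_{S_k}$. In the corresponding codebook, it picks uniformly among the codewords that are jointly typical with $(t^n,X_k^n)$, or among all codewords if there is none. It sends the mode and the index of the codeword $u_k^n$.

\underline{\textit{Receiver}}: It declares $H_0$ if and only if $J(\bs s)\ge\theta$ and $(t^n,\bs u^n,Y^n)$ is typical for $P_{T\bs UY|\bs S=\bs s}$.

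\underline{\textit{Analysis}}: The expected length of $\M_k$ is at most $n(I(U_k;X_k|S_k,T)+\mu)+O(1)$, so \eqref{eq:rate} holds for small $\mu$ and large $n$. Under $H_0$, the covering and Markov lemmas apply for each $\bs s$ as in Berger--Tung coding \cite[Ch.~12]{ElGamal}. Hence there are codebooks for which the typicality test fails with vanishing probability, and \eqref{eq:c2} gives $\limsup\alpha_n\le\epsilon$. Under $H_1$, the sequence $Y^n$ is independent of the messages. It then passes the test with probability at most $2^{-n(J(\bs s)-\mu)}$, provided the typicality parameter is small. Letting $\mu\to0$ completes the argument.
\end{IEEEproof}

For $\bs r\in[0,\infty)^K$, define
\begin{equation}
\tfix(\bs r)\triangleq\max_{I(U_k;X_k|T)\le r_k,\ k=1,\ldots,K} I(\bs U;Y|T),
\end{equation}
where the maximum is over pmfs \eqref{eq:law} with constant modes. This function is nondecreasing, and time sharing makes it concave.

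\begin{theorem}[Product law]\label{thm2}
If $0<\epsilon\le1/4$, then
\begin{equation}\label{eq:product}
\theta_\epsilon^*(\bs R)=\max\ \tfix\Big(\frac{R_1}{1-\epsilon_1},\ldots,\frac{R_K}{1-\epsilon_K}\Big),
\end{equation}
where the maximum is over all $\epsilon_1,\ldots,\epsilon_K\in[0,1)$ with $\prod_k(1-\epsilon_k)=1-\epsilon$.
\end{theorem}

\begin{IEEEproof}
For achievability, apply Theorem~\ref{thm1} with a mode of probability $\epsilon_k$ in which $U_k$ is constant, and a second mode that uses the $k$-th test channel attaining $\tfix$ in \eqref{eq:product}. The converse is proved in Section~\ref{sec:conv2}.
\end{IEEEproof}

With constant modes, the scheme above has fixed length. Letting $\epsilon\to0$ in \eqref{eq:product} thus confirms that $\tfix$ is the optimal exponent under maximum rate constraints and vanishing type-I error.

The best factorization depends on the source. Let $\epsilon\le1/4$, let the $X_k$ be uniform bits, and let $R_k=R\le1-\epsilon$ for all $k$.
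\begin{itemize}
\item If $Y=\bs X$, then $\tfix(\bs r)=\sum_k\min\{r_k,1\}$. One sensor should use the entire error budget, and $\theta^*_\epsilon=KR+\epsilon R/(1-\epsilon)$.
\item If $Y=X_1\oplus\cdots\oplus X_K$, then $\tfix(\bs r)=\min\{1,r_1,\ldots,r_K\}$. The budget should be split equally, and $\theta_\epsilon^*=R(1-\epsilon)^{-1/K}$.
\end{itemize}
In both examples, the relative gain vanishes as $K$ grows. The next theorem, proved in Section~\ref{sec:many}, determines the largest rate boost that can survive in a large network.

\begin{theorem}\label{thm3}
Let $\epsilon\in(0,1)$ and $b\triangleq\max\{1,1/\ln(1/\epsilon)\}$. Then
\begin{equation}\label{eq:many}
\theta_\epsilon^*(\bs R)\le\tfix(b\bs R)+b\max_kR_k.
\end{equation}
No smaller $b$ makes \eqref{eq:many} valid for all $K$, sources, and rates. For every $\epsilon>1/e$, there are $K$, sources, and rates for which \eqref{eq:product} fails.
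\end{theorem}

\section{Proof of Converse to Theorem~\ref{thm1}}\label{sec:conv1}

Fix schemes satisfying \eqref{eq:rate} and \eqref{eq:ach}, and a small $\mu>0$. Probabilities and expectations refer to $H_0$. Introduce the random pmfs
\begin{equation}
p_{k,t}(x)\triangleq\Pr[X_{k,t}=x\,|\,\M_k,X_k^{t-1}].
\end{equation}
For a tuple $\bs p$ of pmfs, let $q_{\bs p}$ be the output pmf of $P_{Y|\bs X}$ for the input $p_1\times\cdots\times p_K$, and put $d(\bs p)\triangleq D(q_{\bs p}\|P_Y)$. The function $d$ is continuous and has a finite maximum $d_{\max}$. Define
\begin{equation}
Z\triangleq\frac1n\sum_{t=1}^nd(\bs p_t).
\end{equation}

\noindent\underline{\textit{Upper bounding the error exponent}}:
The pairs $(\M_k,X_k^n)$ are independent across $k$. Given all messages and $(\bs X^{t-1},Y^{t-1})$, the symbol $Y_t$ therefore has pmf $q_t\triangleq q_{\bs p_t}$. Let
\begin{equation}
\Lambda\triangleq\sum_{t=1}^n\log\frac{q_t(Y_t)}{P_Y(Y_t)}.
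\end{equation}
Then $\Lambda-nZ$ is a sum of $n$ martingale differences with uniformly bounded variances. Hence $\Lambda/n-Z\to0$ in probability.

Write $\m$ for the tuple of messages. For an outcome $(\m,\bs x^n,y^n)$ of positive probability, its probability multiplied by $2^{-\Lambda}$ equals
\begin{equation}
P(\m)P_Y^n(y^n)\prod_{t=1}^n\frac{P_{Y|\bs X}(y_t|\bs x_t)\prod_kp_{k,t}(x_{k,t})}{q_t(y_t)}.
\end{equation}
The $t$-th fraction does not involve $\bs x_{t+1},\ldots,\bs x_n$, and its sum over $\bs x_t$ is at most one. We sum over $\bs x_n$, then $\bs x_{n-1}$, and so on. (A similar backward summation is used in \cite{WuWatanabe}.) Summing finally over the accepted pairs $(\m,y^n)$ gives
\begin{equation}
\E\big[2^{-\Lambda}\mathbf 1\{\hat{\mathcal H}=H_0\}\big]\le\beta_n.
\end{equation}
Thus $\Pr[\hat{\mathcal H}=H_0,\ \Lambda\le n(\theta-\mu)]\le2^{n(\theta-\mu)}\beta_n\to0$. For large $n$, it follows that
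\begin{equation}\label{eq:Z}
\Pr[Z\ge\theta-2\mu]\ge1-\epsilon-\mu.
\end{equation}

\noindent\underline{\textit{Identifying the modes}}:
Partition the simplex of pmfs on each $\mathcal X_k$ into finitely many cells, so that $d$ varies by at most $\mu$ on every product of cells. Let $\hat d$ be the infimum of $d$ on each such product. Fix an integer $L\ge d_{\max}^2/\mu^2$ and draw times $\tau_1,\ldots,\tau_L$ independently and uniformly from $\{1,\ldots,n\}$. Then
\begin{equation}
\E\Big[\Big(\frac1L\sum_{i=1}^L\hat d(\bs p_{\tau_i})-\frac1n\sum_{t=1}^n\hat d(\bs p_t)\Big)^2\Big]\le\mu^2.
\end{equation}
Fix values of the times for which this inequality still holds.

Let $S_k$ list the cells that contain $p_{k,\tau_1},\ldots,p_{k,\tau_L}$. It is a function of $(\M_k,X_k^n)$ with at most $N$ values, where $N$ does not depend on $n$. The first average above is a function of $\bs S$ and lies within $L^2$-distance $2\mu$ of $Z$. Hence $\E[Z|\bs S]$ also lies within $L^2$-distance $2\mu$ of $Z$. Chebyshev's inequality and \eqref{eq:Z} yield
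\begin{equation}\label{eq:ZS}
\Pr\big[\E[Z|\bs S]\ge\theta-2\mu-\sqrt\mu\,\big]\ge1-\epsilon-5\mu.
\end{equation}

\noindent\underline{\textit{Constructing the test channels}}:
Let $T$ be uniform on $\{1,\ldots,n\}$ and independent of $\bs S$. Put $\pi_{k,t,s}\triangleq\E[p_{k,t}|S_k=s]$. We first show that this pmf is close to $P_{X_k}$ on average.

For fixed $k$ and $x$, each of the two sequences
\[
\mathbf 1\{X_{k,t}=x\}-P_{X_k}(x),\qquad
\mathbf 1\{X_{k,t}=x\}-p_{k,t}(x)
\]
is orthogonal in $t$, with $L^2$-norms at most one. Bessel's inequality and the Cauchy--Schwarz inequality, applied to both, give
\begin{equation}
\frac1n\sum_{t=1}^n\Big|\E\big[(p_{k,t}(x)-P_{X_k}(x))\mathbf 1\{S_k=s\}\big]\Big|\le\frac2{\sqrt n}.
\end{equation}
Summing over $x$ and $s$, we get $\E\|\pi_{k,T,S_k}-P_{X_k}\|_1\le2N|\mathcal X_k|/\sqrt n$.

Let $\eta_{k,t,s}$ be the least $\eta\ge0$ with $(1-\eta)\pi_{k,t,s}\le P_{X_k}$. It is at most $\|\pi_{k,t,s}-P_{X_k}\|_1/\min_xP_{X_k}(x)$, so
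\begin{equation}\label{eq:eta}
\E[\eta_{k,T,S_k}]\to0.
\end{equation}
For $\eta=\eta_{k,t,s}$, write $P_{X_k}=(1-\eta)\pi_{k,t,s}+\eta\pi'$ with a pmf $\pi'$.

Given $(T,S_k)=(t,s)$, and independently across $k$, define a random pmf $U_k$ as follows. With probability $\eta$ it equals $\pi'$. Otherwise it is drawn from the law of $p_{k,t}$ given $S_k=s$. Now draw $X_k$ from $U_k$, and $Y$ from $P_{Y|\bs X}$. The conditional mean of $U_k$ is exactly $P_{X_k}$, so the joint law has the form \eqref{eq:law}, for now with countable alphabets $\mathcal U_k$.

Given $\bs S$, the pmfs $p_{1,t},\ldots,p_{K,t}$ are still independent. Since $J(\bs s)=\E[d(\bs U)|\bs S=\bs s]$, we obtain
\begin{equation}\label{eq:JS}
\E\big|J(\bs S)-\E[Z|\bs S]\big|\le d_{\max}\sum_k\E[\eta_{k,T,S_k}]\to0.
\end{equation}

\noindent\underline{\textit{The rate constraints}}:
The divergence $D(\cdot\|P_{X_k})$ is bounded. By \eqref{eq:eta},
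\begin{align}
I(U_k;X_k|S_k,T)&=\E[D(U_k\|P_{X_k})]\nonumber\\
&=\frac1n\sum_{t=1}^n\E[D(p_{k,t}\|P_{X_k})]+o(1)\nonumber\\
&=\frac1nI(\M_k;X_k^n)+o(1)\label{eq:chain}\\
&\le R_k+o(1),\label{eq:Rk}
\end{align}
where
\begin{itemize}
\item \eqref{eq:chain} is the chain rule for the i.i.d.\ sequence $X_k^n$;
\item \eqref{eq:Rk} follows, as in \cite{SW}, from $H(\M_k)\le\E[\len(\M_k)]+H(\len(\M_k))\le nR_k+\log(e(1+nR_k))$.
\end{itemize}
Combine \eqref{eq:ZS}, \eqref{eq:JS}, and \eqref{eq:Rk} for one large $n$. This gives a law satisfying \eqref{eq:c1} and \eqref{eq:c2} with $R_k+\mu$, $\theta-3\mu-\sqrt\mu$, and $\epsilon+6\mu$ in place of $R_k$, $\theta$, and $\epsilon$.

\noindent\underline{\textit{Alphabet sizes and the limit $\mu\to0$}}:
The left-hand sides of \eqref{eq:c1} and \eqref{eq:c2} are linear in $P_{S_k}$. Maximizing the second subject to the first is a linear program that has a solution with at most two atoms. Doing this for each $k$ in turn gives $|\mathcal S_k|\le2$.

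Next, apply the support lemma \cite[App.~C]{ElGamal} to $U_k$ for each $(s_k,t)$. We preserve the law of $X_k$, the rate, and the conditional information between $\bs U$ and $Y$ for each of the at most $2^{K-1}$ values of the other modes. This bounds $|\mathcal U_k|$. Carath\'eodory's theorem, preserving the $2K$ mode rates and the $2^K$ values of $J$, then bounds $|\mathcal T|$.

The factors in \eqref{eq:law} now range over a fixed compact set. Let $\mu\to0$ along a subsequence on which they converge and on which the set of mode tuples meeting the threshold does not change. The limit satisfies \eqref{eq:c1} and \eqref{eq:c2}. The same compactness argument shows that a largest $\theta$ exists.

\section{Proof of Converse to Theorem~\ref{thm2}}\label{sec:conv2}

Take a pmf \eqref{eq:law} that attains $\theta=\theta_\epsilon^*(\bs R)$. Let $\rho_k$ be the value of $I(U_k;X_k|T,S_k=s)$ at $s=S_k$. The random rates $\rho_k$ are independent and take at most two values each. Since $J(\bs S)\le\tfix(\bs\rho)$, they satisfy
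\begin{equation}\label{eq:rho}
\E[\rho_k]\le R_k,\qquad\Pr[\tfix(\bs\rho)\ge\theta]\ge1-\epsilon.
\end{equation}
We need the following inequality.

\begin{theorem}[Markov inequality for convex sets]\label{thm4}
Let $\rho_1,\ldots,\rho_K$ be any independent nonnegative random variables with $\E[\rho_k]\le R_k$, where $R_k>0$. Let $\mathcal C\subseteq[0,\infty)^K$ be closed and convex. If $\Pr[\bs\rho\in\mathcal C]\ge3/4$, then some $\bs r\in\mathcal C$ satisfies
\begin{equation}\label{eq:markov}
\Pr[\bs\rho\in\mathcal C]\le\prod_{k=1}^K\min\Big\{1,\frac{R_k}{r_k}\Big\},
\end{equation}
where $R_k/0\triangleq\infty$.
\end{theorem}

The bound is exact: for every $\bs r\in\mathcal C$, suitable variables $\rho_k\in\{0,r_k\}$ reach the right-hand side. Passing to a half-space loses exactness. For example, take $R_k=1$ and $\mathcal C=[1+\delta,\infty)^K$ with a small $\delta>0$. Then \eqref{eq:markov} gives $(1+\delta)^{-K}$, whereas every half-space containing $\mathcal C$ can have probability at least $(1+K\delta)^{-1}$.

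To deduce the converse, let $\mathcal C$ be the convex hull of those values of $\bs\rho$ at which $\tfix\ge\theta$. By concavity, $\tfix\ge\theta$ on all of $\mathcal C$. Since $\epsilon\le1/4$, Theorem~\ref{thm4} and \eqref{eq:rho} provide $\bs r\in\mathcal C$ and numbers $1-\epsilon_k\le\min\{1,R_k/r_k\}$ with product $1-\epsilon$. Then $r_k\le R_k/(1-\epsilon_k)$, and monotonicity of $\tfix$ proves \eqref{eq:product}.

The rest of this section proves Theorem~\ref{thm4}.

\medskip
\noindent\underline{\textit{Two known tools}}:
Call a finite family $V_1,\ldots,V_m$ \emph{admissible} if its members are independent, have mean zero, take at most two values each, and satisfy $V_j\ge-1$. Define
\begin{equation}
G(v_1,\ldots,v_m)\triangleq\Pr\Big[\sum_{j=1}^mv_jE_j>E_0\Big].
\end{equation}

\begin{lemma}[Vlassis and Thomas \cite{VT}]\label{lem:VT}
For an admissible family and $\ell\in[0,1]$,
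\[
\Pr[G(V_1,\ldots,V_m)\ge\ell]\le1-\ell.
\]
\end{lemma}

The Appendix contains a proof. The second tool is Gr\"unbaum's inequality \cite{Grunbaum}: a nonconstant log-concave variable $W$ satisfies
\begin{equation}\label{eq:grun}
\Pr[W>\E W]\ge1/e.
\end{equation}
Indeed, if $F$ is its tail function, then $F(W)$ is uniform, and Jensen's inequality gives $\ln F(\E W)\ge\E\ln F(W)=-1$.

\medskip
\noindent\underline{\textit{Two inequalities for log-concave variables}}:

\begin{lemma}\label{lem:lc}
Let $W$ be log-concave with mean zero, and let $y\ge0$. Then
\begin{align}
\Pr[W+1-E'>E_0]&\ge1/4,\label{eq:lc1}\\
\Pr\Big[W-y+\frac{1+4y}3E'>E_0\Big]&\ge1/4.\label{eq:lc2}
\end{align}
\end{lemma}

\begin{IEEEproof}
We first compare $W$ with a centered exponential variable. Let $Q$ be an independent variable whose density $f$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. With $\lambda\triangleq e\,\E[\max\{W,0\}]$, we claim that
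\begin{equation}\label{eq:extremal}
\Pr[W>Q]\ge\Pr[\lambda(E-1)>Q].
\end{equation}
This is trivial for $W=0$. Otherwise, let $F$ and $F_\lambda(t)=\min\{1,e^{-1-t/\lambda}\}$ be the tail functions of $W$ and $\lambda(E-1)$. The two variables have mean zero and equal expected positive parts. So $F-F_\lambda$ integrates to zero over each of $(-\infty,0]$ and $[0,\infty)$.

The function $\ln F-\ln F_\lambda$ is concave on $[-\lambda,\infty)$, and it is nonnegative at $0$ by \eqref{eq:grun}. To the left of $-\lambda$ we have $F\le1=F_\lambda$. Thus $F\ge F_\lambda$ on an interval containing $0$, and $F\le F_\lambda$ outside it. On each half-line, let $c$ be the value of $f$ at the corresponding endpoint of this interval, with $c=0$ for an infinite endpoint. Then $(f-c)(F-F_\lambda)\ge0$ on that half-line. Integrating gives $\int f\,(F-F_\lambda)\ge0$, which is \eqref{eq:extremal}.

\emph{Proof of \eqref{eq:lc1}.} Take $Q=E_0+E'-1$ in \eqref{eq:extremal}. If $\lambda\ge1$, then with $r=1/\lambda$ the right-hand side equals $e^{r-1}/(1+r)^2$. This decreases on $(0,1]$ and equals $1/4$ at $r=1$.

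If $\lambda\le1$, then with $r=1-\lambda$ the right-hand side equals
\[
1-e^{-r}\frac{3-r^2}{(2-r)^2}.
\]
The subtracted term is $3/4$ at $r=0$. Its logarithmic derivative is $-r(1-r)^2/((2-r)(3-r^2))\le0$ on $[0,1]$. This proves \eqref{eq:lc1}.

\emph{Proof of \eqref{eq:lc2}.} Put $r_0=3/(1+4y)\in(0,3]$ and $W'=r_0W$. Since $r_0y=(3-r_0)/4$, the probability in \eqref{eq:lc2} equals $\varphi(r_0)$, where
\[
\varphi(r)\triangleq\Pr\big[E'+W'>\tfrac34+r(E_0-\tfrac14)\big].
\]
The density $\tilde f(t)=e^{-t}\E[e^{W'}\mathbf 1\{W'\le t\}]$ of $E'+W'$ is bounded, and $e^t\tilde f(t)$ is nondecreasing. Therefore $\chi(s)\triangleq e^{rs}\tilde f(\tfrac34+r(s-\tfrac14))$ is nondecreasing. For $0<r\le3$,
\begin{align*}
-\varphi'(r)&=\int_0^\infty(s-\tfrac14)e^{-(1+r)s}\chi(s)\,ds\\
&\ge\frac{\chi(1/4)}{1+r}\Big(\frac1{1+r}-\frac14\Big)\ge0.
\end{align*}
Hence $\varphi(r_0)\ge\varphi(3)=\Pr[W'>3E_0-E']$.

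Apply \eqref{eq:extremal} to $W'$ and $Q=3E_0-E'$. It remains to bound $\Pr[E'+\lambda E>\lambda+3E_0]$. For $\lambda\ne1$, this probability equals
\begin{multline}\label{eq:hform}
\frac1{1-\lambda}\Big(\frac{e^{-\lambda}}4-\frac{\lambda^2}{e(3+\lambda)}\Big)\\
=\frac14+\frac{\lambda^2}{4(3+\lambda)}\cdot\frac{h(\lambda)-h(1)}{1-\lambda},
\end{multline}
where $h(\lambda)\triangleq(3+\lambda)\int_0^1(1-s)e^{-\lambda s}ds$ and $h(1)=4/e$. Finally,
\begin{align*}
h'(\lambda)&=\int_0^1(1-s)(1-3s-\lambda s)e^{-\lambda s}ds\\
&=-\lambda\int_0^1s^2(1-s)e^{-\lambda s}ds\le0,
\end{align*}
because the derivative of $s(1-s)^2e^{-\lambda s}$ integrates to zero over $[0,1]$. So \eqref{eq:hform} is at least $1/4$. The case $\lambda=1$ follows by continuity.
\end{IEEEproof}

\medskip
\noindent\underline{\textit{Comparing an upper and a lower tail}}:
The first bound below is Feige's inequality with its sharp constant, derived as in \cite{Fu,NieWei}. The second is the key step for convex sets.

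\begin{lemma}\label{lem:tails}
Let $\Sigma$ be the sum of an admissible family. Let $\xi$ be an independent Bernoulli variable with parameter $u\in(0,1]$. Then
\begin{align}
\Pr[\Sigma\ge1]&\le1-1/e,\label{eq:feige}\\
\Pr[\Sigma\ge1]&\le3\Pr[\Sigma+\xi/u-1<0].\label{eq:key}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $\sum_jv_j\ge1$, then $\sum_jv_jE_j-E_0$ is log-concave with nonnegative mean. By \eqref{eq:grun}, $G(v_1,\ldots,v_m)\ge1/e$. Lemma~\ref{lem:VT} gives \eqref{eq:feige}.

For \eqref{eq:key}, let $\kappa$ be an independent Bernoulli-$(3/4)$ variable, and put $y=1/u-1$. Enlarge the family by
\[
V_{m+1}\triangleq\frac{4\kappa\xi}{3u}-1\in\Big\{-1,\frac{1+4y}3\Big\}.
\]
The enlarged family is admissible. On the event $\{\Sigma+\kappa\xi/u\ge1\}$, one of two cases occurs:
\begin{itemize}
\item $V_{m+1}=-1$ and $\Sigma\ge1$;
\item $V_{m+1}=(1+4y)/3$ and $\Sigma\ge-y$.
\end{itemize}
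For each such realization, apply \eqref{eq:lc1} or \eqref{eq:lc2}, respectively, to $W=\sum_{j\le m}v_j(E_j-1)$. In both cases $G(v_1,\ldots,v_{m+1})\ge1/4$. By Lemma~\ref{lem:VT}, the event has probability at most $3/4$. Conditioning on $\kappa$, this reads
\[
\tfrac34\Pr[\Sigma+\xi/u\ge1]+\tfrac14\Pr[\Sigma\ge1]\le\tfrac34,
\]
which is \eqref{eq:key}.
\end{IEEEproof}

\medskip
\noindent\underline{\textit{Proof of Theorem~\ref{thm4}}}:
Every law on $[0,\infty)$ with finite mean is a mixture of laws with the same mean and at most two atoms. By Fubini's theorem, some product of such laws gives $\mathcal C$ at least its original probability; cf.\ \cite{Hoeffding}. We may thus assume that
\[
\rho_k=l_k+h_k\xi_k,\qquad l_k,h_k\ge0,
\]
with independent Bernoulli variables $\xi_k$ of parameters $p_k\in(0,1)$. A constant $\rho_k$ corresponds to $h_k=0$.

Let $\mathcal A$ be the set of all $\bs s\in\{0,1\}^K$ for which $(l_k+h_ks_k)_k$ dominates a point of $\mathcal C$. Then
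\begin{equation}\label{eq:A}
\Pr[\bs\xi\in\mathcal A]\ge\Pr[\bs\rho\in\mathcal C]\ge3/4.
\end{equation}
The polytope $\mathcal P\triangleq\operatorname{conv}(\mathcal A)$ is closed under increasing any coordinate up to $1$.

Choose $\bs u$ to minimize $\sum_k\ln v_k$ over the nonempty polytope $\{\bs v\in\mathcal P\colon\bs v\ge\bs p\}$, and put
\begin{equation}
a_k\triangleq p_k/u_k\le1,\qquad a\triangleq\prod_ka_k.
\end{equation}
By convexity, some $\bs r\in\mathcal C$ has $r_k\le l_k+h_ku_k$ for all $k$. Then $a_kr_k\le l_k+h_kp_k\le R_k$, so $a$ is at most the right-hand side of \eqref{eq:markov}. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Pr[\bs\xi\in\mathcal A]\le a.
\end{equation}
Let $\mathcal J\triangleq\{k\colon u_k>p_k\}$. If $\mathcal J$ is empty, then $a=1$ and there is nothing to prove.

By first-order optimality, $\bs u$ also minimizes the linear function $\sum_kv_k/u_k$ over the same polytope. Linear programming duality provides multipliers $\nu_k\ge0$ for the constraints $v_k\ge p_k$. They vanish on $\mathcal J$, and with $c_k\triangleq1-\nu_ku_k$ they satisfy
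\begin{equation}\label{eq:kkt}
\sum_kc_k\Big(\frac{v_k}{u_k}-1\Big)\ge0\qquad\text{for all }\bs v\in\mathcal P.
\end{equation}
Thus $c_k\le1$, with equality on $\mathcal J$. For $k\notin\mathcal J$ we have $u_k=p_k<1$, and increasing the $k$-th coordinate of $\bs v=\bs u$ in \eqref{eq:kkt} shows that $c_k\ge0$.

Represent $\xi_k=\kappa_k\xi_k'$, where all factors are independent Bernoulli variables, $\kappa_k$ with parameter $a_k$ and $\xi'_k$ with parameter $u_k$. The variables $V_k\triangleq c_k(\xi_k'/u_k-1)$ form an admissible family that is independent of $\bs\kappa$. Define
\begin{equation}
\sigma\triangleq\max_{k\in\mathcal J}\Pr\Big[\sum_{j\ne k}V_j\ge1\Big].
\end{equation}
At a maximizing index we have $c_k=1$, so Lemma~\ref{lem:tails} yields
\begin{equation}\label{eq:sigma}
\sigma<\frac34,\qquad\Pr\Big[\sum_jV_j\ge0\Big]\le1-\frac\sigma3.
\end{equation}

Now condition on $\bs\kappa$. With probability $a$, all its entries equal one. In this case, $\bs\xi\in\mathcal A$ and \eqref{eq:kkt} imply $\sum_jV_j\ge0$. Otherwise $\kappa_k=0$ for some $k\in\mathcal J$. At $\bs v=\bs\xi$, the $k$-th term of \eqref{eq:kkt} is then $-1$, and the $j$-th term is at most $V_j$. In this case, $\bs\xi\in\mathcal A$ implies $\sum_{j\ne k}V_j\ge1$. Hence
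\begin{align}
\Pr[\bs\xi\in\mathcal A]&\le a\Big(1-\frac\sigma3\Big)+(1-a)\sigma\nonumber\\
&=a+\sigma\Big(1-\frac{4a}3\Big).\label{eq:final}
\end{align}
If $a<3/4$, then \eqref{eq:sigma} makes \eqref{eq:final} strictly smaller than $3/4$, contradicting \eqref{eq:A}. So $a\ge3/4$, and \eqref{eq:final} gives \eqref{eq:goal}. This proves Theorem~\ref{thm4}, and with it Theorem~\ref{thm2}.

\section{Proof of Theorem~\ref{thm3}}\label{sec:many}

\noindent\underline{\textit{The upper bound}}:
Lowering one rate by $\delta$ lowers $\tfix$ by at most $\delta$. To see this, replace $U_k$ by a constant during a fraction $\eta$ of the time. The rate falls by $\eta I(U_k;X_k|T)$. The objective falls by $\eta I(U_k;Y|T,(U_j)_{j\ne k})$, which is no larger, by \eqref{eq:law}. The concave function $\tfix$ therefore has a supergradient $\bs\lambda\in[0,1]^K$ at $b\bs R$:
\begin{equation}\label{eq:super}
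\tfix(\bs r)\le\tfix(b\bs R)+\sum_k\lambda_k(r_k-bR_k).
\end{equation}

Let $c\triangleq\max_k\lambda_kR_k$. Take $\theta$ and $\bs\rho$ from \eqref{eq:rho}, which holds for every $\epsilon$. We show that $\theta\le\tfix(b\bs R)+bc$. This is immediate if $c=0$.

Suppose that $c>0$ and that the bound fails. The summands of $\Gamma\triangleq\sum_k\lambda_k\rho_k/c$ have means at most one. By \eqref{eq:rho} and \eqref{eq:super},
\begin{equation}
\Pr[\Gamma<t]\le\epsilon\quad\text{for some }t>b(\E\Gamma+1).
\end{equation}
Put $z\triangleq1-(\E\Gamma+1)/t>1-1/b\ge0$. Add to $\Gamma$ a further $N$ independent variables, each equal to $t$ with probability $z/N$ and to $0$ otherwise. For large $N$, their means are at most one.

The enlarged sum has mean $t-1$. Applying \eqref{eq:feige} to its centered summands gives
\[
e^{-1}\le\Pr[\Gamma<t]\,(1-z/N)^N\le\epsilon e^{-z}<\epsilon\,e^{1/b-1}.
\]
Thus $\epsilon>e^{-1/b}$, which contradicts the definition of $b$. This proves \eqref{eq:many}.

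\medskip
\noindent\underline{\textit{Sharpness}}:
Let the $X_k$ be uniform bits, let $Y=\bs X$, and let $R_k=R\triangleq1-\epsilon^{1/K}$. Each transmitter sends its entire observation with probability $R$ and is otherwise silent. At least one of them transmits with probability $1-\epsilon$, so Theorem~\ref{thm1} gives $\theta^*_\epsilon(\bs R)\ge1$. Constant modes give $\theta_\epsilon^*(\bs R)\ge KR$. Since $KR\to\ln(1/\epsilon)$,
\begin{equation}
\liminf_{K\to\infty}\frac{\theta_\epsilon^*(\bs R)}{(K+1)R}\ge b.
\end{equation}
With $b'$ in place of $b$, the right-hand side of \eqref{eq:many} is at most $b'(K+1)R$. Hence no $b'<b$ is valid.

For the same source, the right-hand side of \eqref{eq:product} is at most $KR+\epsilon R/(1-\epsilon)$, which tends to $\ln(1/\epsilon)$. If $\epsilon>1/e$, this limit is below $1$, and \eqref{eq:product} fails for large $K$.

\section{Conclusion}

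We determined the optimal exponent for testing against independence under expected rate constraints, for any number of separate sensors with mutually independent observations. For $\epsilon\le1/4$, the single-sensor boost $1/(1-\epsilon)$ of \cite{SW} is available only once and must be factored among the sensors. Boosting all links of a large network by a fixed factor is impossible for $\epsilon\le1/e$, and possible for some sources when $\epsilon>1/e$. The largest level up to which the product law always holds lies between $1/4$ and $1/e$. We conjecture that it is $1/e$, and more generally that $3/4$ can be replaced by $1-1/e$ in Theorem~\ref{thm4}.

\appendices
\section{Proof of Lemma~\ref{lem:VT}}

The lemma and the method of inserting variables into a chain are due to \cite{VT}. We use one classical fact. Write $A\preceq B$ (likelihood-ratio order) if the densities satisfy $f_A(z')f_B(z)\le f_A(z)f_B(z')$ for $z\le z'$. Adding the same independent log-concave variable to $A$ and $B$ preserves this order \cite[Sec.~1.C]{Shaked}.

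Discard the variables that are identically zero. Then $V_j\in\{-d_j,h_j\}$ with $h_j>0$ and $\Pr[V_j=h_j]=d_j/(d_j+h_j)$. Order them so that $1\ge d_1\ge\cdots\ge d_m>0$.

For a maximal chain $\emptyset=\mathcal B_0\subset\cdots\subset\mathcal B_i=\{1,\ldots,i\}$, put
\[
Z_t\triangleq\sum_{j\in\mathcal B_t}h_jE_j-\sum_{j\in\mathcal B_i\setminus\mathcal B_t}d_jE_j-E_0,
\]
and let $F_t\triangleq\Pr[Z_t\le0]$ and $F_{i+1}\triangleq0$. The associated \emph{chain law} gives mass $F_t-F_{t+1}$ to $\mathcal B_t$. It is a probability law because $F_0=1$.

We show by induction on $i$ that the law of the random set $\{j\le i\colon V_j=h_j\}$ is stochastically dominated, with respect to inclusion, by a mixture of chain laws. For $i=m$ this proves the lemma. Indeed, the event $\{G\ge\ell\}$ is increasing. A chain law gives it either mass zero, or mass $F_t\le1-\ell$, where $\mathcal B_t$ is the first set of the chain in the event.

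The case $i=0$ is trivial. For the induction step, fix a chain on $\{1,\ldots,i\}$. Write $d=d_{i+1}$, $h=h_{i+1}$, and $p=d/(d+h)$. It suffices to find a mixture of chain laws on $\{1,\ldots,i+1\}$ with two properties:
\begin{itemize}
\item its restriction to $\{1,\ldots,i\}$ is the given chain law;
\item given this restriction, the element $i+1$ is present with probability at least $p$.
\end{itemize}

\noindent\underline{\textit{The mixture}}:
Define $F_t^-\triangleq\Pr[Z_t-dE\le0]$ and $F_t^+\triangleq\Pr[Z_t+hE\le0]$, with $F^+_{i+1}\triangleq0$. Then
\begin{align*}
F_t^--F_t&=\E[e^{-Z_t/d}\mathbf 1\{Z_t>0\}],\\
F_t-F_t^+&=\E[e^{Z_t/h}\mathbf 1\{Z_t\le0\}]>0.
\end{align*}
Since $-d_jE\preceq h_jE$, we have $Z_t\preceq Z_{t+1}$. The ratio of the first expectation to the second is therefore nondecreasing in $t$, and it is zero at $t=0$. Hence
\[
w_t\triangleq\frac{F_t-F_t^+}{F_t^--F_t^+}
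\]
is nonincreasing with $w_0=1$. Set $w_{i+1}\triangleq0$.

Draw $\tau\in\{0,\ldots,i\}$ with $\Pr[\tau\ge t]=w_t$, and insert the element $i+1$ into the chain immediately after $\mathcal B_\tau$. Under the resulting mixture, the random set contains $\mathcal B_t$ with probability $w_tF_t^-+(1-w_t)F_t^+=F_t$. This is the first property. The second property reads
\begin{equation}\label{eq:local}
(1-w_{t+1})(F_t^+-F_{t+1}^+)\ge p\,(F_t-F_{t+1}).
\end{equation}

\noindent\underline{\textit{Proof of \eqref{eq:local}}}:
For $t=i$, we have $F_i^+=F_i/(1+h)\ge pF_i$, because $d\le1$.

For $t<i$, let $\langle A\rangle$ denote the density of $A$ at zero. The variable $hE-dE'$ has density $e^{-z/h}/(d+h)$ for $z\ge0$ and $e^{z/d}/(d+h)$ for $z<0$. Thus, for any $A$ and any $d,h>0$,
\begin{multline}\label{eq:ident}
\Pr[A-dE\le0]-\Pr[A+hE\le0]\\
=(d+h)\langle A+hE-dE'\rangle.
\end{multline}
Let $\mathcal B_{t+1}\setminus\mathcal B_t=\{j\}$, and put $A_1\triangleq Z_{t+1}-d_jE'$ and $A_2\triangleq Z_{t+1}-dE'$. Both have continuous positive densities. From \eqref{eq:ident} and $F^-_{t+1}-F_{t+1}=d\langle A_2\rangle$, we obtain
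\begin{align*}
F_t-F_{t+1}&=(d_j+h_j)\langle A_1\rangle,\\
F_t^+-F_{t+1}^+&=(d_j+h_j)\langle A_1+hE\rangle,\\
1-w_{t+1}&=p\,\langle A_2\rangle/\langle A_2+hE\rangle.
\end{align*}
So \eqref{eq:local} is equivalent to
\[
\frac{\E[f_{A_1}(-hE)]}{f_{A_1}(0)}\ge\frac{\E[f_{A_2}(-hE)]}{f_{A_2}(0)}.
\]
This holds because $d_j\ge d$ implies $A_1\preceq A_2$. The induction is complete.

\end{document}
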